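\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}
\title{Optimal individual tests for an arbitrary threshold\\ in Gaussian graphical model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypotheses $\rho\le\rho_0$, $\rho=\rho_0$ and $|\rho|\le\rho_0$ on a partial correlation are studied for $n$ observations of $N<n$ Gaussian variables. For $\rho_0=0$ the sample partial correlation test is known to be uniformly most powerful unbiased. We extend this optimality to every threshold, with an error exponentially small in $n-N$. We also prove that the error cannot be removed: for $\rho_0\neq0$ no uniformly most powerful unbiased test exists, except at a single significance level in the one-sided problem. For $N=2$ this answers a question recorded by Lehmann and Romano. Both results are applied to graph selection.
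\end{abstract}

\noindent{\bf Keywords:} Gaussian graphical model; Partial correlation; Unbiased tests; Curved exponential families; Mellin transform.

\section{Introduction}
In a Gaussian graphical model two variables are joined by an edge when their partial correlation $\rho$ is not zero, and the graph is often selected by testing each pair \cite{DP}. Koldanov, Koldanov and Pardalos \cite{KKP} proved that the sample partial correlation test is uniformly most powerful unbiased (UMPU) for the hypothesis $\rho=0$; see also \cite{KKKP}. Optimality of the resulting selection procedure under additive loss was deduced in \cite{Kal}. When only strong edges are of interest, or a confidence interval for $\rho$ is wanted, zero must be replaced by a threshold $\rho_0$, and the method of these papers no longer applies. The equation $\rho=\rho_0\ne0$ defines a curved exponential family, and in such families similar tests need not have the Neyman structure \cite{Wij}, \cite{Lin}. Even for two variables, Lehmann and Romano \cite[Sect.~6.6]{LR} record the existence of a UMPU test of $\rho\le\rho_0$, $\rho_0\neq0$, as an open question. To our knowledge, the optimality results available for $\rho_0\ne0$ either rest on invariance \cite{LR} or are asymptotic with a remainder of power order, as in \cite{PW}.

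We determine all thresholds, levels and sample sizes $n>N$ for which a UMPU test exists (Theorem~1). We then show that, at every threshold, no unbiased test improves on the sample partial correlation test by more than $Ce^{-\gamma(n-N)}$, uniformly in the parameters and in the dimension (Theorem~2).

Section~\ref{s2} states the problem and describes the tests. Section~\ref{s3} gives a substitute for the Neyman structure. Theorems 1 and 2 are proved in Sections~\ref{s4} and~\ref{s5}. Section~\ref{s6} treats graph selection, and Section~\ref{s7} contains final comments.

\section{Basic notations and problem statement}\label{s2}
Let $X=(X_1,\dots,X_N)$ have the distribution $N(\mu,\Lambda)$, with $\theta=(\mu,\Lambda)$ unknown and $\Lambda^{-1}=(\sigma^{k,l})$. A sample of size $n>N\ge2$ has mean $\overline x$ and covariance matrix $S=(s_{k,l})$ (with divisor $n$), and $S^{-1}=(s^{k,l})$. Fix $i\ne j$ and put
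$$
\rho=\rho^{i,j}=\frac{-\sigma^{i,j}}{\sqrt{\sigma^{i,i}\sigma^{j,j}}},\qquad
r=r^{i,j}=\frac{-s^{i,j}}{\sqrt{s^{i,i}s^{j,j}}},\qquad m=n-N+1 .
$$
For $|\rho_0|<1$ we test each of the hypotheses
$$
h_1:\rho\le\rho_0,\qquad h_2:\rho=\rho_0,\qquad h_3:|\rho|\le\rho_0
$$
against its complement, at level $\alpha\in(0,1)$. In $h_2$ we may assume $\rho_0\ge0$, by changing the sign of $X_i$. In $h_3$ we assume $\rho_0>0$, since $\rho_0=0$ gives $h_2$. A (possibly randomized) test $\varphi$ is unbiased if $E_\theta\varphi\le\alpha$ on the hypothesis and $E_\theta\varphi\ge\alpha$ on the alternative.

Let $A$ be $n$ times the sample partial covariance matrix of $X_i,X_j$ given the other variables, and let $\Omega$ be the $\{i,j\}$ block of $\Lambda^{-1}$. Write
$$
A=\begin{pmatrix}u^2&ruv\\ ruv&v^2\end{pmatrix},\qquad
\Omega=\begin{pmatrix}a^2&-\rho ab\\-\rho ab&b^2\end{pmatrix},\qquad u,v,a,b>0 .
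$$
Let $Y$ consist of $\overline x$ and the $s_{k,l}$ with $\{k,l\}\not\subset\{i,j\}$. The pair $(A,Y)$ is sufficient. The matrix $A$ is independent of $Y$ and is Wishart with $m$ degrees of freedom and scale $\Omega^{-1}$ \cite[Theorem 3.2.10]{Mui}. For fixed $\Omega$ the model is an exponential family of full rank, in which $Y$ is complete. If $a=b=1$, the joint density of $\xi=(\ln u,\ln v)$ and $r$ is
\begin{equation}\label{dens}
f_\rho(\xi,r)=C_m(1-\rho^2)^{m/2}(1-r^2)^{(m-3)/2}(uv)^m e^{-(u^2+v^2)/2+\rho ruv}.
\end{equation}
In general it is the translate $f_\rho(\xi+\zeta,r)$, where $\zeta=(\ln a,\ln b)$. With the notation $\tilde x=x/\sqrt{1-x^2}$, the Bartlett decomposition gives (see \cite{Rub})
\begin{equation}\label{rep}
\tilde r\ \overset{d}{=}\ (\tilde\rho\,V+Z)/W,
\end{equation}
where $V\sim\chi_m$, $W\sim\chi_{m-1}$ and $Z\sim N(0,1)$ are independent.

The \emph{sample partial correlation test} $\varphi^*$ rejects $h_1$ if $r>c$, rejects $h_2$ if $r\notin[c_1,c_2]$, and rejects $h_3$ if $|r|>c$. Its critical values are $c$, then $c_1,c_2$, and then $\pm c$. They are chosen so that the power function $\beta(\rho)$ satisfies $\beta(\rho_0)=\alpha$, and also $\beta'(\rho_0)=0$ for $h_2$. Such $c_1,c_2$ exist by continuity, since by (\ref{rep}) the two one-sided tests of size $\alpha$ have derivatives of opposite signs. Moreover,
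\begin{equation}\label{c12}
c_2>|c_1|\quad\mbox{if }\rho_0>0 .
\end{equation}
Indeed, if $c_1+c_2\le0$, then $P(\tilde c_1W<y+Z<\tilde c_2W)$ has a negative derivative at every $y>0$, which gives $\beta'(\rho_0)>0$. Put $\eps(r)=2\varphi^*(r)-1\in\{-1,1\}$.

\medskip\noindent{\bf Lemma 1.} \emph{Let $\rho_0\ne0$. Let $\psi(r)$ be bounded and not a.e.\ zero, with $\eps\psi\ge0$. Suppose that $\rho\mapsto E_\rho\psi$ vanishes on the boundary of the hypothesis, together with its derivative in the case of $h_2$. Then $E_\rho\psi$ is positive on the alternative and negative in the interior of the hypothesis. Its zeros have order exactly $1$ for $h_1,h_3$ and exactly $2$ for $h_2$.}

\medskip\noindent{\bf Proof.} We use the variation diminishing property \cite[Ch.~5]{Kar}. In a one-parameter exponential family, the expectation of a nonzero bounded function of the natural statistic has no more zeros, counted with multiplicity, than the function has sign changes. Its sequence of signs is a subsequence of that of the function.

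Regard $\psi$ as a function of $\tilde r$, and put $\psi_1(y)=E\psi(y/W)$ and $\psi_2(y)=E\psi_1(y+Z)$. Then $E_\rho\psi=E\psi_2(\tilde\rho V)$. The laws of $y+Z$ form an exponential family, and on each open half-line so do those of $y/W$ and of $\tilde\rho V$. Let $\nu$ be the number of critical values. The sign sequences of $\psi_1$ and $\psi_2$ are subsequences of that of $\eps$, and $\psi_2$ has at most $\nu$ zeros. On each open half-line $E_\rho\psi$ has at most as many zeros as $\psi_2$ has sign changes, and by assumption it has $\nu$ zeros away from the origin. So all these counts are exact, $\psi_2$ has the sign sequence of $\eps$, and $E_0\psi=\psi_2(0)\neq0$. The location of the zeros of $\psi_2$ shows that $\psi_2(0)>0$ exactly when $0$ is an alternative. This determines all the signs. \hfill$\square$

\medskip Taking $\psi=\varphi^*-\alpha$ shows that $\varphi^*$ is unbiased. Our problem is to study its shortcoming at an alternative $\theta$,
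$$
d(\theta)=\sup\{E_\theta\varphi:\ \varphi\mbox{ is unbiased}\}-E_\theta\varphi^*\ \ge0 .
$$

\section{Tests without the Neyman structure}\label{s3}
Let $\V\subset L^1(\mathbb R^2\times(-1,1))$ be the closed real linear span of all translates in $\xi$ of the following functions: $f_{\rho_0}$ for $h_1$; $f_{\rho_0}$ and $\partial_\rho f_{\rho_0}$ for $h_2$; $f_{\rho_0}$ and $f_{-\rho_0}$ for $h_3$. With $x_-=\max(-x,0)$, define
$$
\Delta(f)=\inf_{g\in\V}\int[\eps\,(f-g)]_-\,d\xi\,dr .
$$
The next lemma is a form of the duality for testing problems; compare \cite{KW}.

\medskip\noindent{\bf Lemma 2.} \emph{Let $\rho_0\ne0$, and let $\theta$ have partial correlation $\rho_1$. Every unbiased test satisfies
\begin{equation}\label{dual}
-\Delta(-f_{\rho_1})\le E_\theta\varphi-E_\theta\varphi^*\le\Delta(f_{\rho_1}).
\end{equation}
If $\theta$ is an alternative and $\Delta(f_{\rho_1})>0$, then $d(\theta)>0$.}

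\medskip\noindent{\bf Proof.} By sufficiency let $\varphi=\varphi_Y(\xi,r)$, and let $\beta_Y(\zeta,\rho)$ be its conditional power given $Y$. On the boundary of the hypothesis $E_\theta\varphi=\alpha$. Completeness and continuity in $\zeta$ show that, for almost every $Y$, one has $\beta_Y(\zeta,\rho)=\alpha$ for all $\zeta$ and all boundary values $\rho$.

For $h_2$, divide $E_\theta\varphi-\alpha=E_\theta[\beta_Y(\zeta,\rho)-\alpha]$ by $\rho-\rho_0$, and let $\rho\to\rho_0$ by varying only $\sigma^{i,j}$. The left side tends to zero by unbiasedness. The quotients inside the expectation are bounded, and the law of $Y$ is continuous in total variation. Hence $E_\theta\,\partial_\rho\beta_Y(\zeta,\rho_0)=0$ on the hypothesis, and as before $\partial_\rho\beta_Y(\cdot,\rho_0)=0$ for almost every $Y$.

In all three cases, therefore, $\int(\varphi_Y-\varphi^*)g=0$ for every $g\in\V$. Since $\varphi_Y-\varphi^*=-\eps|\varphi_Y-\varphi^*|$, we get $\int(\varphi_Y-\varphi^*)f\le\Delta(f)$ for every integrable $f$. The functional $\Delta$ is invariant under translations in $\xi$, so averaging over $Y$ gives (\ref{dual}).

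For the last claim we may take $\zeta=0$. The functional $\Delta$ is sublinear and vanishes on $\V$, and $\Delta(f)\le\int[\eps f]_-$. By the Hahn--Banach theorem there is $\psi\in L^\infty$ such that $\int\psi f\le\Delta(f)$ for all $f$, with equality at $f_{\rho_1}$. Then $\psi$ annihilates $\V$, and $-1\le\eps\psi\le0$. So $\varphi^*+\kappa\psi$ is a test for $0<\kappa\le1$.

The function $\int\psi(\xi,r)f_\rho(\xi+\zeta,r)\,d\xi\,dr$ is bounded by $1$. It vanishes on the boundary, together with its $\rho$-derivative for $h_2$. Its first two $\rho$-derivatives are locally bounded in $\rho$, uniformly in $\zeta$. By Lemma~1, and because $\beta(\rho)$ tends to $0$ or $1$ as $\rho\to\pm1$, its modulus is at most $|\beta(\rho)-\alpha|/\kappa$ for some $\kappa\in(0,1]$. The test $\varphi^*+\kappa\psi$ is then unbiased, and $d(\theta)\ge\kappa\Delta(f_{\rho_1})$. \hfill$\square$

\section{Optimal individual tests}\label{s4}
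Translations in $\xi$ are handled by the Mellin transform. For $s,t>0$ and $|x|<1$ put
\begin{equation}\label{M}
M(x)=M(s,t;x)=\int_0^\infty\!\!\int_0^\infty u^{s-1}v^{t-1}e^{-(u^2+v^2)/2+xuv}\,du\,dv=\sum_{k\ge0}B_kx^k ,
\end{equation}
where, with $I_t=2^{t/2-1}\Gamma(t/2)$,
\begin{equation}\label{rec}
B_k=\frac{I_{s+k}I_{t+k}}{k!},\qquad B_{k+2}=\frac{(s+k)(t+k)}{(k+1)(k+2)}\,B_k .
\end{equation}
The series continues $M/\Gamma(s)$ to an entire function of $s$. The residues of $M$ at $s=0,-1,-2$ are
\begin{equation}\label{res}
I_t,\qquad I_{t+1}\,x,\qquad I_t\,(tx^2-1)/2 .
\end{equation}
Primes on $M$ denote derivatives in $x$. We have $M'(s,t;x)=M(s+1,t+1;x)$, so $M^{(k)}>0$ and $B_k>0$ for $s>-k$. Also $B_0<0$ for $-2<s<0$, and $B_1<0$ for $-2<s<-1$.

For $x<0$, $t>2$ and $s\in(-2,0)\setminus\{-1\}$ one has
\begin{equation}\label{low}
M(x)\ge\Gamma(s)|x|^{-s}I_{t-s}\Big(1-\frac{s(s+1)}{2x^2(t-s-2)}\Big).
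\end{equation}
To see this, write $e^{-u^2/2}=(1-u^2/2)+(e^{-u^2/2}-1+u^2/2)$ in (\ref{M}) for $0<s<t-2$. The first part gives the right side of (\ref{low}). The second gives an integral which is analytic and positive for $-4<s<t-2$. Consequently
\begin{equation}\label{pos}
M(s,t;x)/\Gamma(s)>0\quad\mbox{for all } s\ge-2,\qquad\mbox{if } x<0\mbox{ and }(t-1)x^2\ge1 .
\end{equation}
This follows from (\ref{M}) for $s>0$, from (\ref{res}) at $s=0,-1,-2$, from $M(x)<B_0<0$ on $(-1,0)$, and from (\ref{low}) on $(-2,-1)$.

\medskip\noindent{\bf Theorem 1.} \emph{Let $n>N\ge2$ and $0<\alpha<1$. A UMPU test of $h_1$, $h_2$ or $h_3$ exists if and only if either
\begin{itemize}
\item[(i)] $\rho_0=0$, or
\item[(ii)] the hypothesis is $h_1$ and $\alpha=F_m\big(\sqrt m\,\rho_0/\sqrt{1-\rho_0^2}\big)$, where $F_m$ is the Student distribution function with $m$ degrees of freedom.
\end{itemize}
In these cases $\varphi^*$ is UMPU. In all other cases $d(\theta)>0$ at every alternative $\theta$.}

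\medskip\noindent{\bf Proof.} Case (i) is the theorem of \cite{KKP} and its one-sided version; both rest on \cite[Theorem 4.4.1]{LR}. Let $\rho_0\ne0$. By (\ref{rep}), condition (ii) means that $c=0$. Put
\begin{equation}\label{kap}
\varkappa=\big((1-\rho_1^2)/(1-\rho_0^2)\big)^{m/2}.
\end{equation}
For $\rho_1>\rho_0$ the function $f_{\rho_1}-\varkappa f_{\rho_0}$ has the sign of $r$. Thus in case (ii) $\Delta(f_{\rho_1})=0$, and $\varphi^*$ is UMPU by Lemma~2.

Next we show that if a UMPU test $\varphi^0(\overline x,S)$ exists, then $d\equiv0$. The problem is invariant under positive rescaling of $X_i$ and $X_j$, addition to them of affine functions of the other variables, and nonsingular affine maps of the other variables. A maximal invariant of this group is $r$. Each transform of $\varphi^0$ is again UMPU, so it has the same power on an open set and equals $\varphi^0$ a.e.\ by completeness. An almost invariant test under a Lie group is equivalent to an invariant one \cite[Theorem 6.5.1]{LR}, so we may take $\varphi^0=\varphi^0(r)$. Lemma~1 with $\psi=\varphi^*-\varphi^0$ shows that $\varphi^0$ is no more powerful than $\varphi^*$.

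By Lemma~2 it remains to prove that $\Delta(f_{\rho_1})>0$ for every alternative $\rho_1$ when (i) and (ii) fail. Let $\mathcal E(s,t)$ be the space of functions of $r$ spanned by $M(\rho_0r)$, together with $rM'(\rho_0r)$ for $h_2$ and with $M(-\rho_0r)$ for $h_3$. Let $H(s,t;r)$ be $M(\rho_1r)$ minus the element of $\mathcal E(s,t)$ which agrees with it at the critical values. Put $x_0=\rho_0c$, $x_1=\rho_0c_1$ and $x_2=\rho_0c_2$. Up to nonzero factors, the determinants of these interpolation problems for $h_1,h_2,h_3$ are
$$
M(x_0),\qquad D=M(x_1)\,x_2M'(x_2)-M(x_2)\,x_1M'(x_1),\qquad M(x_0)^2-M(-x_0)^2 .
$$
They are positive for $s,t>0$. For $D$ this is clear from (\ref{c12}) if $x_1\le0$, and otherwise it holds because $xM'/M$ increases on $(0,1)$ when all $B_k>0$.

So $H$ is analytic for $s,t>0$ and meromorphic in $s$, with Laurent coefficients analytic in $r$. Let $s^*(t)\in[-\infty,0]$ be the largest real $s$ which is a pole of $H(\cdot,t;r)$ for some $r$, and hence for almost every $r$.

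\medskip\noindent{\bf Lemma 3.} \emph{Suppose that $\Delta(f_{\rho_1})=0$. Then:
\begin{itemize}
\item[(a)] the function $s^*(t)$ is nonincreasing on $(0,\infty)$;
\item[(b)] at every real $s\ge s^*(t)$, the first nonzero Laurent coefficient $R(r)$ of $H$ satisfies $\eps R\ge0$.
\end{itemize}}

\noindent{\bf Proof of the Lemma.} Take finite combinations $g_k$ of the translates spanning $\V$ such that $e_k=\eps(f_{\rho_1}-g_k)$ satisfies $\sum_k\|(e_k)_-\|_1<\infty$. Then $\int(e_k)_-\,d\xi\to0$ for almost every $r$. Since $\varphi^*-\alpha$ annihilates $\V$, we have $\int|\varphi^*-\alpha|\,e_k=\beta(\rho_1)-\alpha$. Hence the $e_k$ are bounded in $L^1$. By (\ref{dens}),
$$
\int e^{\mathrm i\omega\cdot\xi}e_k\,d\xi=C_m(1-\rho_1^2)^{m/2}(1-r^2)^{(m-3)/2}\,\eps(r)H_k(\omega,r),
$$
where $H_k(\omega,r)$ is $M(\rho_1r)$ minus an element of $\mathcal E(s,t)$, with $(s,t)=(m,m)+\mathrm i\omega$.

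These spaces have finite dimension, so for fixed $\omega$ the sequence of pairs $(H_k(0,\cdot),H_k(\omega,\cdot))$ is relatively compact. Every limit point is continuous in $r$ and satisfies
$$
|H_\infty(\omega,r)|\le\eps(r)H_\infty(0,r)\quad\mbox{for almost every } r.
$$
As $\eps$ changes sign at each critical value, $H_\infty(0,\cdot)$ vanishes there, and then so does $H_\infty(\omega,\cdot)$. For $\omega$ near $0$ the interpolation is unique, and therefore $H_k(\omega,r)\to H((m,m)+\mathrm i\omega;r)$.

This limit is continuous at $\omega=0$. So for almost every $r$ the measures $\max(e_k,0)\,d\xi$ are tight. After normalization, a weak limit point is a finite positive measure $\pi_r$ with Fourier transform $\eps(r)H((m,m)+\mathrm i\omega;r)$ near $\omega=0$. Put
$$
\mathcal L_r(s,t)=\int u^{s-m}v^{t-m}\,d\pi_r\in[0,\infty].
$$
We use the following form of Landau's theorem \cite[Theorem 7.1.1]{Luk}. Suppose that a finite positive measure on the line has Fourier transform $F(\mathrm i\omega)$ near $0$, where $F$ is holomorphic near an open real interval containing $0$. Then its moment generating function is finite and equals $F$ on that interval. Applied to the linear projections of $\pi_r$, this gives $\mathcal L_r=\eps H$ for $s,t>0$. Applied next in $s$ with $t$ fixed, it gives $\mathcal L_r=\eps H$ for $s>s^*(t)$. Thus $\eps H\ge0$ for $s>s^*(t)$, which proves (b).

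Let $t<t'$ and $s^*(t)<s<m$. The convex function $\mathcal L_r$ is finite at $(s,t)$ and at $(m,T)$ for every $T>0$. It is therefore finite at $(s',t')$ for all $s'\in(s,m)$. So $\mathcal L_r(\cdot,t')$ is analytic on $(s,\infty)$, and $H(\cdot,t';r)$ has no pole there. This proves (a) and the Lemma.

\medskip We return to the theorem and contradict (a) or (b) in each of five cases.

\medskip\noindent\emph{Case 1: $h_1$ with $x_0>0$, or $h_3$.} Let $F=M$ for $h_1$, and let $F$ be the even part of $M$ for $h_3$. Then $H$ equals
\begin{equation}\label{H1}
F(\rho_1r)-\frac{F(\rho_1c)}{F(x_0)}\,F(\rho_0r),
\end{equation}
plus, for $h_3$, the same expression formed with the odd part of $M$, which is analytic for $s>-1$. By (\ref{res}) the poles at $s=0$ cancel, so $s^*(1)<0$. Fix $s_1\in(-1,0)$ with $s_1>s^*(1)$. For large $t$,
$$
F(s_1,t;x_0)\ge B_0+B_2x_0^2=B_0(1+s_1tx_0^2/2)>0,
$$
whereas $F(s,t;x_0)\to-\infty$ as $s\uparrow0$. Hence $F(x_0)=0$ at some $s_2\in(s_1,0)$. There $F$ is strictly increasing in $x$ (in $|x|$ for $h_3$), so $F(\rho_1c)\ne0$ and $s_2$ is a pole of $H$. Thus $s^*(t)>s^*(1)$, contrary to (a).

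\medskip\noindent\emph{Case 2: $h_1$ with $x_0<0$.} Again $H$ is (\ref{H1}) with $F=M$. Take $(t-1)x_0^2\ge1$. By (\ref{pos}) and (\ref{res}), $H$ has no pole in $s>-2$, and its residue at $s=-2$ is
$$
\frac{tI_t\,(\rho_0^2-\rho_1^2)}{2(tx_0^2-1)}\,(r^2-c^2).
$$
If $\rho_1\ne-\rho_0$, this changes sign at $r=-c$, contrary to (b). If $\rho_1=-\rho_0$, then by (\ref{rec}) $H$, as a function of $x=\rho_0r$, solves
$$
(1-x^2)y''-(s+t+1)xy'-st\,y=0 .
$$
Its first nonzero Laurent coefficient at $s=-2$ solves this equation with $s=-2$, and so does $tx^2-1$. By Sturm's separation theorem the coefficient has a zero, necessarily simple, with $|x|\le t^{-1/2}<|x_0|$. This again contradicts (b).

\medskip The remaining cases concern $h_2$. Put $x=\rho_0r$, $\lambda=\rho_1/\rho_0\ne1$, and
$$
q=\frac{x_1M'(x_1)}{M(x_1)},\qquad \kappa=\frac{M(x_2)}{M(x_1)},\qquad
Q(x)=xM'(x)-qM(x)=\sum_k(k-q)B_kx^k,
$$
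$$
J(x)=M(\lambda x)-\frac{M(\lambda x_1)}{M(x_1)}M(x),\qquad G(\lambda)=J(x_2)=M(\lambda x_2)-\kappa M(\lambda x_1).
$$
Then $Q(x_1)=0$, $D=M(x_1)Q(x_2)$, $G(1)=0$, $G'(1)=Q(x_2)$, and
$$
H=J(x)-G(\lambda)\,Q(x)/Q(x_2).
$$
So a non-integer $s$ at which $M(x_1)\ne0$, $Q(x_2)=0$ and $G(\lambda)\ne0$ is a pole of $H$, with leading coefficient proportional to $Q$.

\medskip\noindent\emph{Case 3: $x_1>0$.} At $s=0$ the functions $J,Q$ are analytic and $Q(x_2)=x_2M'(x_2)-x_1M'(x_1)>0$. Thus $s^*(1)<0$, and $D\to-\infty$ as $s\uparrow0$. Fix $s_1\in(-1,0)$ with $s_1>s^*(1)$. At $s=s_1$ and for large $t$, both $B_2x_1^2$ and $B_4x_1^4$ exceed $9|B_0|$. Then $M(x_1)>0$. Since $\max(|q-2|,|q-4|)\ge|q|/3$, we also have
$$
(x^{-q}Q)'=x^{-q-1}\sum_k(k-q)^2B_kx^k>0\qquad(x\ge x_1).
$$
Hence $D>0$ at $s_1$, and $D=0$ at some $s_2\in(s_1,0)$.

At $s_2$ the function $M$ is strictly increasing and strictly convex. So $M(x_1)\ne0$, and $\kappa=x_2M'(x_2)/(x_1M'(x_1))>x_2/x_1$. The coefficients $B_k(x_2^k-\kappa x_1^k)$ of $G$ have two sign changes. By Descartes' rule the double zero at $1$ is the only positive zero of $G$. For $\lambda\le0$ we have $M(\lambda x_1)\le M(0)<0$, and convexity gives
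$$
M(\lambda x_2)>(x_2/x_1)M(\lambda x_1)>\kappa M(\lambda x_1).
$$
So $G(\lambda)\ne0$ for all $\lambda\ne1$, and $s^*(t)\ge s_2>s^*(1)$, contrary to (a).

\medskip\noindent\emph{Case 4: $x_1=0$.} Now $Q=xM'$ and $J=M(\lambda x)-M(x)$. Both are analytic for $s>-1$, where $Q(x_2)>0$, and their poles at $s=-1$ cancel in $H$. So $s^*(1)<-1$. The argument of Case~1, applied to $M'(x_2)=M(s+1,t+1;x_2)$, gives for large $t$ a zero $s_2\in(-2,-1)$ of $M'(x_2)$ with $s_2>s^*(1)$. There $M$ is strictly convex, so $G(\lambda)=M(\lambda x_2)-M(x_2)>0$. This contradicts (a).

\medskip\noindent\emph{Case 5: $x_1<0$.} By (\ref{c12}), $|x_1|<x_2$. Let $t$ be large. By (\ref{pos}) and (\ref{res}), $J$ and $Q$ are analytic for $s>-2$. The value $Q(x_2)$ is positive for $s>0$, and its residue at $s=-2$ is $tI_t(x_1^2-x_2^2)/(tx_1^2-1)<0$. So it has a largest real zero $s_2\in(-2,0]$, and $s^*(t)\le s_2$.

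For non-integer $s\in(-2,0)$, convexity and $M(0)<0$ give $x_1M'(x_1)>M(x_1)$. On $(-1,0)$ this yields $0<q<1$, so all coefficients of $Q$ are positive and $Q(x_2)\ge B_2x_2^2$. The last bound extends to $[-1,0]$ by continuity. Hence $s_2\in(-2,-1)$, where the same inequality yields $q>1$.

From now on $s=s_2$. If $q\le2$, all coefficients of $Q$ would be nonnegative, so $q>2$. On the other hand, (\ref{low}) applied to $M(x_1)$ and to $M'(x_1)=M(s+1,t+1;x_1)$ gives $q\le-s_2+O(1/t)$. Therefore, as $t\to\infty$,
$$
s_2=-2+O(1/t),\qquad q=2+O(1/t).
$$
Put $b_k=B_k/|B_0|$, so that $b_2=t+O(1)$, and write
$$
\frac{M(x)}{|B_0|}=-1+b_2x^2+T_1(x),\qquad \frac{Q(x)}{|B_0|}=q-(q-2)b_2x^2+T_2(x),
$$
where $T_1=\sum_{k\ne0,2}b_kx^k$ and $T_2=\sum_{k\ne0,2}(k-q)b_kx^k$. The coefficients of $T_2$ are positive, and $Q(x_2)=0$ gives $T_2(x_2)=O(1)$. By (\ref{rec}), $|b_{k+2}/b_k|\to\infty$ for $k\ne2$. Hence $b_k\to0$ for each $k\neq0,2$. It follows that $T_2(x)\to0$ for $|x|<x_2$. Because of the factors $k-q$, also $T_1(x)\to0$ for $|x|\le x_2$. Now $Q(x_1)=0$ gives
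$$
Q(x)/|B_0|\to2(1-x^2/x_1^2)\qquad(|x|<x_2).
$$
Thus, for large $t$, $Q$ takes both signs on $(x_1,x_2)$. This contradicts (b) provided that $G(\lambda)\ne0$.

To check this, note that $\kappa\to x_2^2/x_1^2>1$. For fixed $|\lambda|<1$ and large $t$,
$$
G(\lambda)/|B_0|=\big(G(\lambda)-\lambda^2G(1)\big)/|B_0|=(\kappa-1)(1-\lambda^2)+o(1)>0 .
$$
Since $B_3/|B_1|\to\infty$, the odd part of $M$ is positive at $|x_1|$ and at $x_2$, and so $G(-1)<G(1)=0$. Hence $G$ has a zero in $(-1,0)$, besides the double zero at $1$. It has no others, because
$$
G'''(\lambda)=x_2^3M'''(\lambda x_2)+\kappa|x_1|^3M'''(\lambda x_1)>0.
$$
So $G(\lambda)\neq0$ also when $|\lambda|\ge1$, $\lambda\ne1$. This completes the proof of Theorem~1. \hfill$\square$

\section{Optimality of the sample partial correlation tests up to an exponentially small term}\label{s5}
By Theorem~1, an extension of the theorem of \cite{KKP} to all thresholds must contain an error term. We now bound that term.

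\medskip\noindent{\bf Theorem 2.} \emph{For each $\rho_0$ there are constants $C,\gamma>0$, depending only on $\rho_0$, with the following property. Let $n>N\ge2$, $m=n-N+1$ and $\min(\alpha,1-\alpha)\ge e^{-\gamma m}$. Then every unbiased level $\alpha$ test $\varphi$ of $h_1$, $h_2$ or $h_3$ satisfies
\begin{align*}
E_\theta\varphi&\le E_\theta\varphi^*+Ce^{-\gamma m}\quad\mbox{for every $\theta$ in the alternative},\\
E_\theta\varphi&\ge E_\theta\varphi^*-Ce^{-\gamma m}\quad\mbox{for every $\theta$ in the hypothesis}.
\end{align*}}

\noindent{\bf Proof.} For $\rho_0=0$ both inequalities hold without the error term, by the Neyman structure. Let $\rho_0\ne0$. We may assume that $m$ is large. The positive constants $C,\gamma$ may change from line to line.

Let $\chi:\mathbb R^2\to[0,1]$ be smooth and even, equal to $1$ for $|\omega|\le\eta_0$ and to $0$ for $|\omega|\ge2\eta_0$. We need the saddle point formula \cite{Fed} in the following form. Let $\Psi_0$ be bounded and holomorphic on a ball $\B\subset\mathbb C^2$ centred at $0$, with a critical point at $0$ and a real negative definite Hessian there. If $\eta_0$ is small, then uniformly over holomorphic $\Psi$ sufficiently close to $\Psi_0$ on $\B$,
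\begin{equation}\label{sad}
\int_{|\omega|\le\eta_0}e^{m\Psi(\omega)}d\omega=\frac{2\pi}{m}\,\frac{e^{m\Psi(z_\Psi)}}{\sqrt{\det\Psi''(z_\Psi)}}\,(1+o(1)),
\end{equation}
where $z_\Psi$ is the unique critical point of $\Psi$ near $0$. (Move the disc to the surface $\omega+\chi(2\omega)z_\Psi$. On it $\Real(\Psi-\Psi(z_\Psi))\le-\gamma|\omega|^2$, and Laplace's method applies uniformly.)

\medskip\noindent{\bf Lemma 4.} \emph{Let $\Phi_0$ be bounded and holomorphic on $\B$, real at real points, with a positive definite Hessian at $0$. For small $\eta_0$ there are $\eta,\gamma,C>0$ such that the following holds for large $m$. If $\Phi$ is holomorphic, real at real points, and $\sup_\B|\Phi-\Phi_0|<\eta$, then the real function
$$
U(\xi)=\int\chi(\omega)\,e^{m(\Phi(\mathrm i\omega)-\mathrm i\omega\cdot\xi)}\,d\omega
$$
satisfies $\int U_-\,d\xi\le Ce^{m(\Phi(0)-\gamma)}$.}

\medskip\noindent{\bf Proof of the Lemma.} We may assume $\Phi(0)=\Phi_0(0)=0$. Put $\xi_0=\nabla\Phi_0(0)$. For small $\eta_0$ and $\eta$ we have $\Real\Phi(\mathrm i\omega)\le-\gamma|\omega|^2$ on the support of $\chi$. So the region $|\omega|>\eta_0$ contributes $O(e^{-\gamma m})$ to $U$, and four integrations by parts give $|U(\xi)|\le C(1+|\xi|)^{-4}$.

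If $|\xi-\xi_0|\le\eta'$ with $\eta'$ small, apply (\ref{sad}) to $\Psi(\omega)=\Phi(\mathrm i\omega)-\mathrm i\omega\cdot\xi$. Since $\overline{\Psi(-\overline\omega)}=\Psi(\omega)$, the integral is real, the critical point is purely imaginary, and the leading term is positive. So the integral over the disc is positive.

If $|\xi-\xi_0|>\eta'$, replace $\mathrm i\omega$ on the disc by $z=\mathrm i\omega+\kappa\chi(2\omega)(\xi-\xi_0)/|\xi-\xi_0|$. By Taylor's formula,
$$
\Real(\Phi_0(z)-z\cdot\xi)\le-\gamma|\omega|^2+C\kappa^2\chi(2\omega)^2-\kappa\eta'\chi(2\omega).
$$
For small fixed $\kappa>0$ this is bounded by a negative constant. The same then holds for $\Phi$ if $\eta$ is small.

In both cases $U_-\le Ce^{-\gamma m}$. Combining this with the decay of $U$ gives $U_-\le Ce^{-\gamma m/4}(1+|\xi|)^{-3}$, which proves the Lemma.

\medskip We shall choose small constants $\eta_1>\eta_2>0$, in this order, and the exponent $\gamma$ of the theorem last. Let $\rho_1$ be the partial correlation of $\theta$, and put $\tau=\rho_1-\rho_0$. For $h_3$ we assume $\rho_1\ge0$, by symmetry.

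\medskip\noindent\emph{Step 1: localization.} By (\ref{rep}) and the Chernoff bounds for $V,W,Z$, for every $\eta>0$ there is $\gamma_\eta>0$ with
\begin{equation}\label{conc}
\sup_\rho P_\rho(|r-\rho|>\eta)\le C_\eta e^{-\gamma_\eta m}.
\end{equation}
If $\gamma$ is small, the condition on $\alpha$ therefore forces $c$, or $c_1$ and $c_2$, to lie within $\eta_2/2$ of $\rho_0$. For $c$ this is immediate. For $h_2$, the lower bound on $1-\alpha$ gives $c_2>\rho_0-\eta_2/8$. If $c_1<\rho_0-\eta_2/2$, then (\ref{conc}) and $\alpha\le\beta(\rho_0-\eta_2/4)$ contradict the lower bound on $\alpha$. The bound $c_2\le\rho_0+\eta_2/2$ is proved in the same way.

If $|\tau|\ge\eta_2$, the error probability of $\varphi^*$ is exponentially small by (\ref{conc}), and the theorem follows. If $\tau=0$, both tests have power $\alpha$. So let $0<|\tau|<\eta_2$. We shall construct $g\in\V$ for use in (\ref{dual}).

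\medskip\noindent\emph{Step 2: the transform.} Replace $u,v$ by $u/\sqrt m,v/\sqrt m$, which only translates $\xi$. For $z\in\mathbb C^2$ put
$$
\widetilde M(z,x)=\int\exp\Big\{m\Big[(1+z_1)\xi_1+(1+z_2)\xi_2-\frac{e^{2\xi_1}+e^{2\xi_2}}2+xe^{\xi_1+\xi_2}\Big]\Big\}d\xi .
$$
Write $\hat f(\omega,r)=\int e^{\mathrm im\omega\cdot\xi}f\,d\xi$, and let $p_\rho$ be the density of $r$. Then
$$
\hat f_\rho(\omega,r)=p_\rho(r)\,\widetilde M(\mathrm i\omega,\rho r)/\widetilde M(0,\rho r).
$$
For $z=0$ and real $x\in(-1,1)$, the expression in square brackets has a unique maximum, at $e^{2\xi_1}=e^{2\xi_2}=1/(1-x)$. This maximum is nondegenerate, and the expression tends to $-\infty$ at least linearly in $|\xi|$, uniformly for nearby parameters. So (\ref{sad}) applies near the maximum, and the rest of the integral is exponentially smaller.

On a fixed complex neighbourhood of $(z,x)=(0,\rho_0^2)$ we obtain $\widetilde M=e^{mL_m}$. Here $L_m$ is holomorphic, real at real points, and converges uniformly to the critical value $L(z,x)$ of the bracket. The matrix $L_{zz}(0,\rho_0^2)$ is minus the inverse Hessian of the bracket, so it is positive definite. Also $L(0,x)=-1-\ln(1-x)$.

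Put $y=y(z,r)=\partial_\rho L_m(z,\rho r)|_{\rho=\rho_0}$. At $(z,r)=(0,\rho_0)$ we have $\partial_ry\to(1-\rho_0^2)^{-2}>0$. So $y$ can replace $r$ as a holomorphic coordinate. For $z$ in a small ball $\B$ and $y$ in a disc, both independent of $m$, we have
$$
\ell(z,y):=\frac{\widetilde M(z,\rho_1r)}{\widetilde M(z,\rho_0r)}=e^{m\tau K(z,y)},\qquad K=y+O(\tau),
$$
with $K$ holomorphic. Shrinking the domains, Cauchy's estimates give $K_y=1+O(\tau)$ and $K_{yy}=O(\tau)$. Hence
\begin{equation}\label{der}
\partial_y^\nu\ell=(m\tau)^\nu\,\ell\,\big(1+O(|\tau|+1/m)\big),\qquad\nu=1,2 .
\end{equation}
Take $\B$ and $\eta_1<|\rho_0|$ so small that, for $z\in\B$ and $|r-\rho_0|\le\eta_1$, the point $y(z,r)$ stays in this disc and $\partial_ry$ stays close to $(1-\rho_0^2)^{-2}$. Fix $\eta_0$ and $\chi$ as in Lemma~4 for $\Phi_0(z)=L(z,\rho_0^2)-L(0,\rho_0^2)$.

\medskip\noindent\emph{Step 3: construction of $g$.} Let $\nu=2$ for $h_2$. For $h_1$ and $h_3$ let $\nu=1$ and $c_1=c$. Let $\Pi(z,y)$ be the polynomial in $y$ of degree less than $\nu$ which interpolates $\ell$ at the points $y_l=y(z,c_l)$, $l\le\nu$. With $z=\mathrm i\omega$ and $\varkappa$ as in (\ref{kap}),
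$$
\hat f_{\rho_1}=\varkappa\,\ell\,\hat f_{\rho_0},\qquad
y\hat f_{\rho_0}=\frac1m\,\partial_\rho\hat f_{\rho_0}+\frac{\rho_0}{1-\rho_0^2}\,\hat f_{\rho_0}.
$$
Therefore
$$
\chi\,\varkappa\,\Pi\,\hat f_{\rho_0}=A_0(\omega)\hat f_{\rho_0}+A_1(\omega)\,\partial_\rho\hat f_{\rho_0},
$$
where $A_1=0$ if $\nu=1$. Define $\hat g$ by the right side, for all $r$.

The $A_l$ are smooth, vanish outside the support of $\chi$, and satisfy $A_l(-\omega)=\overline{A_l(\omega)}$. By (\ref{der}) and Cauchy's estimates, their derivatives up to order four are at most $Cme^{Cm\eta_2}$, with $C$ independent of $\eta_2$. The $L^1$ norm of a function on $\mathbb R^2$ is at most a constant times the sum of the $L^1$ norms of the derivatives of its transform of orders zero to four. So the $A_l$ are transforms of real functions of $L^1$ norm at most $Cme^{Cm\eta_2}$. Thus $g$ is a sum of convolutions in $\xi$ of these functions with $f_{\rho_0}$ and $\partial_\rho f_{\rho_0}$, and $g\in\V$.

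The Fisher information for $\rho$ in (\ref{dens}) is $O(m)$. By (\ref{conc}) and the Cauchy--Schwarz inequality, if $\eta_2$ is small enough for the given $\eta_1$, then
\begin{equation}\label{far}
\int_{|r-\rho_0|>\eta_1}(f_{\rho_1}+|g|)\,d\xi\,dr\le Ce^{-\gamma m}.
\end{equation}

\medskip\noindent\emph{Step 4: the sign of $f_{\rho_1}-g$.} For $|r-\rho_0|\le\eta_1$ write $f_{\rho_1}-g=g_1+g_2$, where
$$
\hat g_1=(1-\chi)\hat f_{\rho_1},\qquad \hat g_2=\chi\,\varkappa\,(\ell-\Pi)\hat f_{\rho_0}.
$$
To bound $g_1$, let $x=\rho_1r>0$, $\operatorname{Im}z=\omega$ and $|\Real z|\le\kappa^2$, with $\kappa>0$ small. Shifting $\xi$ by $\mathrm i\kappa\omega/|\omega|$ in the integral for $\widetilde M$ and rescaling gives
$$
|\widetilde M(z,x)|\le e^{-m\kappa|\omega|}(\cos2\kappa)^{-2m}\,\widetilde M\Big(\Real z,\frac{x}{\cos2\kappa}\Big)
\le e^{-m\kappa|\omega|+Cm\kappa^2}\,\widetilde M(0,x).
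$$
Fix $\kappa$ small compared with $\eta_0$. By Cauchy's estimates, $\hat g_1$ and its derivatives up to order four are at most $Cp_{\rho_1}(r)e^{-m\kappa|\omega|/2}$. They vanish for $|\omega|<\eta_0$. Hence
\begin{equation}\label{g1}
\int|g_1|\,d\xi\le Ce^{-\gamma m}p_{\rho_1}(r).
\end{equation}

For $g_2$ we use the Hermite--Genocchi form of the interpolation remainder,
$$
\ell-\Pi=\prod_{l\le\nu}(y-y_l)\int\partial_y^\nu\ell(z,y_w)\,dw .
$$
Here $w$ runs over the standard $\nu$-simplex, and $y_w$ is the convex combination of $y,y_1,\dots,y_\nu$ with weights $w$. Each ratio $(y-y_l)/(r-c_l)$, like the last factor in (\ref{der}), is holomorphic in $z$, real for real $z$, and close to a positive constant. Taking logarithms of these factors, we get
$$
\hat g_2=\varkappa\,p_{\rho_0}(r)\,(m\tau)^\nu\prod_{l\le\nu}(r-c_l)\int\chi(\omega)\,e^{m\Phi_w(\mathrm i\omega)}\,dw,
$$
where $\Phi_w$ is holomorphic on $\B$, real at real points, and
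$$
\Phi_w(z)=L_m(z,\rho_0r)-L_m(0,\rho_0r)+O(|\tau|+1/m).
$$
For small $\eta_1,\eta_2$ and large $m$, Lemma~4 applies to every $\Phi_w$. Also $\varkappa e^{m\Phi_w(0)}\le Ce^{Cm\eta_2}$. The factor $\tau^\nu\prod(r-c_l)$ has the sign of $\pm\eps(r)$, with $+$ if $\theta$ is an alternative and $-$ otherwise. Fourier inversion now gives
\begin{equation}\label{g2}
\int[\pm\eps g_2]_-\,d\xi\le Cm^4e^{Cm\eta_2}e^{-\gamma m}p_{\rho_0}(r),
\end{equation}
with $C,\gamma$ independent of $\eta_2$. Take $\eta_2$ so small that $C\eta_2<\gamma/2$. Integrating (\ref{g1}) and (\ref{g2}) over $r$ and adding (\ref{far}), we obtain $\Delta(\pm f_{\rho_1})\le Ce^{-\gamma m}$. By (\ref{dual}), Theorem~2 is proved. \hfill$\square$

\section{Multiple testing procedures}\label{s6}
For $\rho_0\ge0$ let $\mathcal G(\theta)$ be the graph whose edges are the pairs with $|\rho^{i,j}|>\rho_0$. A selection procedure $\delta$ includes the edge $(i,j)$ with probability $\varphi_{i,j}$, a function of the data. Let the loss $w(\mathcal G,\delta)$ be $1-\alpha$ for each falsely included edge plus $\alpha$ for each missed edge. The risk is $\mathcal R(\theta,\delta)=E_\theta w(\mathcal G(\theta),\delta)$. The procedure is called unbiased if $\mathcal R(\theta,\delta)\le E_\theta w(\mathcal G',\delta)$ for all $\theta$ and all graphs $\mathcal G'$.

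Let $\delta^*$ apply the level $\alpha$ test $\varphi^*$ to each pair. For $\rho_0=0$ it has uniformly smallest risk among unbiased procedures \cite{Kal}.

\medskip\noindent{\bf Corollary.} \emph{Let $0<\rho_0<1$. No unbiased procedure has uniformly smallest risk among unbiased procedures. If $\min(\alpha,1-\alpha)\ge e^{-\gamma m}$, with $C,\gamma$ as in Theorem 2, then for every unbiased $\delta$ and every $\theta$,}
$$
\mathcal R(\theta,\delta^*)\le\mathcal R(\theta,\delta)+C\binom N2e^{-\gamma(n-N+1)} .
$$

\noindent{\bf Proof.} We argue as in \cite{Kal}. The loss is additive, so changing one edge of $\mathcal G(\theta)$ at a time shows that $\delta$ is unbiased if and only if every $\varphi_{i,j}$ is an unbiased level $\alpha$ test of $h_3$. The tests can be varied separately, so a procedure of uniformly smallest risk would consist of UMPU tests, contrary to Theorem~1. The inequality follows by summing the bounds of Theorem~2 over all pairs. \hfill$\square$

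\medskip In particular, take the Bonferroni level $\alpha=\alpha_0/\binom N2$ with $\alpha_0\in(0,1)$ fixed. Then $\delta^*$ has family wise error rate at most $\alpha_0$. Its excess risk over any unbiased procedure tends to zero, uniformly in $\theta$, whenever $(n-N)/\ln N\to\infty$.

\section{Concluding remarks}\label{s7}
Apart from one exceptional level in the one-sided problem, exact optimality of the sample partial correlation test among unbiased tests holds only at the threshold zero. At every other threshold its shortcoming is positive at each alternative, but is at most exponentially small in $n-N$. The better tests in Theorem~1 come from the Hahn--Banach theorem and depend on the alternative, so they are not proposed as replacements for $\varphi^*$. We have not obtained a quantitative lower bound for $\sup_\theta d(\theta)$, and the best exponent in Theorem~2 remains to be found.

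\end{document}
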